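\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Graph-Walking Programs in Random Graphs:\\ Shortest Reset Words Have Length $n^{1/2+o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Graph-Walking Programs in Random Graphs}
\institute{}
\maketitle

\begin{abstract}
A graph-walking program relates two vertex sets by leading every vertex of the first into the second.
We bound how much a program of a given length can achieve in a random edge-coloured graph on $n$ vertices.
With high probability, no program of length $\ell$ leads more than $n^{o(1)}(\ell|T|+\ell^2)$ vertices into any set $T$.
Together with the upper bound of Chapuy and Perarnau, this shows that the shortest reset word of a random automaton has length $n^{1/2+o(1)}$, which is the exponent predicted by Kisielewicz, Kowalski and Szyku{\l}a.
\end{abstract}

\section{Introduction}

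A list of instructions such as ``take the red edge, then the blue one'' can be followed from many vertices of a graph at once.
Belcak and Wattenhofer \cite{bw} call such lists \textit{graph-walking programs} and use them to describe how a vertex set $S$ is related to a vertex set $T$.
Their algorithms search through programs by increasing length, so much depends on how long the first successful program is in a typical graph.

As an example, picture a warehouse with a robot at every junction and colour-coded one-way aisles between the junctions.
An operator can only broadcast colours, and every robot obeys every broadcast.
One robot can be guided along a shortest path, but the same commands move all the others too.
How many broadcasts are needed to gather all robots in one place, or in a few?

Formally, let $V$ be a set of $n$ vertices and take $d$ colours, where $2\le d\le n$.
In the \textit{random graph} $G$, every vertex has one outgoing edge of each colour, and the heads of the edges are independent and uniform in $V$.
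A program $w$ is a sequence of colours, and $E_w(S)$ is the set of vertices reached by following $w$ from $S$.
As in \cite{bw}, $w$ is \textit{feasible} for $S,T$ if $\emptyset\ne E_w(S)\subseteq T$.
The graph $G$ is also known as the uniformly random automaton, and a program that leads $V$ to a single vertex is known as a \textit{reset word}.

We prove that with high probability, for all $S$ and $T$ simultaneously, every feasible program satisfies
\[
 |w|+1\ \ge\ n^{-o(1)}\cdot\min\left\{\frac{|S|}{|T|},\ \sqrt{|S|}\right\}.
\]
In particular, every reset word has length at least $n^{1/2-o(1)}$.
Reset words of length $O(\sqrt n\log n)$ exist with high probability \cite{cp}, so the exponent $1/2$ is optimal.

The difficulty is that the program is chosen after the graph.
To rule out all $d^\ell$ programs of length $\ell$ by a union bound, one has to follow at least about $\ell$ walks.
Once $\ell$ exceeds $n^{1/3}$, these walks keep running into each other, and a repetitive program can hold them on previously used edges for a long time.
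We show that every program has well-spread steps at which most walks use rarely visited edges.
Resampling those edges cuts the program into parts that are much shorter or much more compressible, and each round of cutting loses only a polylogarithmic factor.

Section~\ref{sec:related} reviews related work.
Section~\ref{sec:walks} finds the steps at which to cut and sets up the resampling, and Section~\ref{sec:lengths} proves the bound.

\section{Related Work}\label{sec:related}

Our question belongs both to program mining and to the theory of synchronising automata.

Belcak and Wattenhofer \cite{bw} introduce the mining problem and give enumeration algorithms for it.
They expect typical inputs to be easier than the worst case, but do not analyse a random model.

For reset words, the worst case is the subject of \v{C}ern\'y's conjecture, surveyed in \cite{szykula}.
In the random case, Berlinkov \cite{berlinkov} shows that a reset word exists with high probability, and Nicaud \cite{nicaud} finds one of length $O(n\log^3 n)$.
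Chapuy and Perarnau \cite{cp}, whose work is closest to ours, prove that a uniformly random $n$-state automaton with two letters has a reset word of length $O(\sqrt n\log n)$ with probability $1-o(1)$.
Martinsson \cite{martinsson} obtains length $O_\varepsilon(\sqrt{n\log n})$ with probability $1-\varepsilon$.

Evidence on the true order has come from experiments.
Skvortsov and Tipikin \cite{st} estimate the exponent as $0.55$.
Kisielewicz, Kowalski and Szyku{\l}a \cite{kks} propose $2.5\sqrt{n-5}$ for the expected length with two letters.
The direct union bound gives a lower bound of order $n^{1/3}$, and we know of no better published one.

Finally, we borrow some general ideas.
Our measure of compressibility is a variant of that of Lempel and Ziv \cite{lz}.
Bounding an upper tail by counting tuples of non-interfering witnesses is in the spirit of the deletion method \cite{jr}.
Our count of branchings in a graph that carries many readings of one word resembles the $w$-cycles theorem \cite{hw,lw}, which we do not use.
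The proof of the lower bound is self-contained.

\section{Walks in Random Graphs}\label{sec:walks}

\subsection{Preliminaries}

Throughout, $n$ is sufficiently large, and
\[
 \lambda=\lceil\log_2 n\rceil,\qquad K=\left\lceil e^{\sqrt{\ln n\,\ln\ln n}}\right\rceil,\qquad L=\sqrt n/K^9 .
\]
Thus $K=n^{o(1)}$, while $K$ exceeds every fixed power of $\lambda$.

An \textit{edge} is a pair $(x,c)$ of a vertex and a colour.
Its tail is $x$ and its head is denoted by $x\cdot c$.
A subgraph is a set of edges together with their heads.
For a program $w=c_1\cdots c_{|w|}$, write $x\cdot w$ for the vertex reached from $x$, put $w(a,b]=c_{a+1}\cdots c_b$, and let $\|w\|=|w|+1$.

A \textit{$w$-walk} $P$ starts at some time $a$ at a vertex $P(a)$ and is at $P(t)=P(a)\cdot w(a,t]$ at time $t\ge a$.
At \textit{step} $t>a$ it traverses the edge $(P(t-1),c_t)$.
It ends at time $|w|$ unless we cut it short.
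We identify a vertex with the $w$-walk that starts there at time $0$.
Two walks are \textit{together} at time $t$ if both have started and are at the same vertex.
They then stay together.

\begin{definition}[Complexity]
An interval of steps of a program $v$ is a phrase of $v$ if the factor that it spells has no occurrence in $v$ that starts later.
The complexity $\zeta(w)$ is the largest number of disjoint phrases of $v$, over all factors $v$ of $w$.
The size of $w$ is $\pi(w)=|w|\,\zeta(w)$.
\end{definition}

\begin{lemma}\label{lem:complexity}
The following hold.
\begin{enumerate}
\item We have $\zeta(uv)\le\zeta(u)+\zeta(v)+1$, and adding one colour at either end of a program raises its complexity by at most $1$.
\item For $k\ge1$, at most $n^{5k}$ programs of length at most $L$ have complexity $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
A phrase remains a phrase in any factor that contains it.
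Among disjoint phrases, at most one crosses a given boundary, and at most one contains a given step.
This gives the first item.

For the second, parse the program from the right, each time cutting off the shortest phrase that ends at the last unparsed step.
Each such phrase is one colour followed by a possibly empty factor that occurs again later.
If no phrase can be cut off, the whole remainder occurs again later.
There are at most $k+1$ parts.
Each is described by its length, an offset and a colour, and the program can be decoded from right to left.
Hence there are at most $n\cdot n^{2(k+1)}\le n^{5k}$ programs. \qed
\end{proof}

\begin{lemma}[Windows]\label{lem:windows}
Let $2\le|w|\le L$ and $\zeta=\zeta(w)$.
There are disjoint intervals of steps $I_0=\{1\},I_1,\dots,I_q$, in increasing order and with $1\le q<4K$, that have the following properties.
Put $\tau_j=\max I_j-1$ and $\tau_{q+1}=|w|$.
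\begin{enumerate}
\item If $\zeta<K^5$, every $I_j$ is a single step. Otherwise every $I_j$ with $j\ge1$ spells a factor of complexity $\lceil\zeta/K\rceil$.
\item The program $w(0,\tau_1]$, and every program $w(t,\tau_{j+1}]$ with $t\in I_j$, has length at most $1$ or size at most $3\pi(w)/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the steps $1$ and $\lceil i|w|/K\rceil$, for $1\le i\le K$, \textit{cuts}.
An interval without a cut has at most $|w|/K$ steps.

If $\zeta<K^5$, take the cuts as the intervals $I_j$.
The programs in the second item then have length at most $|w|/K$, except that $w(0,\tau_1]$ has length $1$ when $|w|\le K$.

Otherwise let $\xi=\lceil\zeta/K\rceil$.
Split the steps into pieces: first $\{1\}$, then successive shortest intervals of complexity $\xi$, and possibly a leftover of smaller complexity.
Select each piece that contains a cut, and its neighbours.
Let $I_0,\dots,I_q$ be the selected pieces other than the leftover.
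Two consecutive selected pieces are either adjacent, and then span a factor of complexity at most $2\xi+1\le3\zeta/K$, or span an interval without a cut.
The last piece is selected, so every program in the second item lies in such a span. \qed
\end{proof}

We fix these \textit{windows} $I_j$ for every $w$.
They do not depend on $G$.

\subsection{Steps That Avoid a Small Subgraph}

\begin{definition}[Landing]
Let $\Gamma$ be a subgraph, and trace some walks one after another.
A vertex is seen once it belongs to $\Gamma$ or has been visited by the tracing, possibly as a start.
An edge outside $\Gamma$ is a landing relative to $\Gamma$ if its head has already been seen when the edge is first traversed.
\end{definition}

\begin{lemma}[Few Landings]\label{lem:landings}
With probability $1-o(1)$ the following hold for every program $w$ with $1\le|w|\le L$ and every integer $1\le D\le\|w\|$, where $s_0=\zeta(w)K^3$.
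\begin{enumerate}
\item Each colour has at most $\lambda$ loops, and at most $\lambda$ edges with any given head.
\item Let $Z$ be a union of at most $s_0$ $w$-walks. Any $s$ further $w$-walks of at most $D$ steps each, whose union with $Z$ has at most $n/D$ vertices, make at most $6\lambda(s+s_0)$ landings relative to $Z$.
\item For each time $t$, at most $7s_0D$ vertices $z$ satisfy $z\cdot w(t,t+i]=z$ for some $1\le i\le D$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item fails with probability at most $d(n+1)/\lambda!=o(1)$.

For the second, fix $w,D,s$.
There are at most $n^{2(s+s_0)}$ choices of starting vertices and time intervals.
Reveal heads only when they are needed.
While at most $n/D$ vertices are seen, each step is a landing with conditional probability at most $1/D$.
So $k=6\lambda(s+s_0)$ landings occur with probability at most $\binom{sD}{k}D^{-k}\le(es/k)^k\le n^{-6(s+s_0)}$.

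For the third, fix $w,D,t$ and a sequence of $s_0$ distinct vertices, and follow each for up to $D$ steps.
If all of them return, then at least $s_0$ of at most $s_0D$ revealed heads lie among these vertices.
This has probability at most $\binom{s_0D}{s_0}(s_0/n)^{s_0}$.
The expected number of such sequences is therefore at most $(es_0D)^{s_0}$.
If the item fails there are at least $(6s_0D)^{s_0}$ of them, which has probability at most $2^{-s_0}$.

By Lemma~\ref{lem:complexity}, these probabilities sum to $o(1)$ over all choices. \qed
\end{proof}

The next lemma says that many distinct walks cannot all stay in a small subgraph throughout a window.

\begin{lemma}[Avoiding Step]\label{lem:avoid}
Assume the conclusions of Lemma~\ref{lem:landings}.
Let $2\le|w|\le L$ and $\ell=\|w\|$, let $Z$ be a union of at most $s_0=\zeta(w)K^3$ $w$-walks, and let $1\le j\le q$.
Consider $N$ $w$-walks, of which at most $R$ are at any one vertex at time $\tau_j$.
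Then there is a step $t\in I_j$ at which at most $N/K^2+RK^8\ell$ of them traverse an edge of $Z$.
\end{lemma}

\begin{proof}
Split the walks into $R$ layers so that no two walks of a layer are together at time $\tau_j$.
At each step of $I_j$, the walks of a layer traverse distinct edges.
If $\zeta=\zeta(w)<K^5$, then $Z$ has at most $s_0\ell\le K^8\ell$ edges and we are done.

Otherwise $I_j$ contains a factor $u$ with $\xi=\lceil\zeta/K\rceil\ge K^4$ disjoint phrases.
Group them into bundles of $K^3$ consecutive phrases.
Some $g\ge\xi/(4K^3)$ bundles span at most $D=\lfloor4K^3\ell/\xi\rfloor$ steps each.
Keep these bundles and \textit{mark} the first step of each of their phrases.
There are $gK^3$ marked steps, and
\begin{equation}\label{eq:sizes}
 D\le\ell,\qquad s_0D\le4K^7\ell,\qquad s_0/g\le4K^7 .
\end{equation}
Fix a layer, with $m$ walks.
It suffices to show that, on average over the marked steps, at most $m/K^2+K^8\ell$ of its walks are in $Z$.
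Call the restriction of one of them to the span of a kept bundle a \textit{short walk}.

\smallskip\noindent\textit{Two small subgraphs.}
Let $\beta=13\lambda$.
Starting from $Z$, keep adding a short walk that makes at least $\beta$ landings relative to the current subgraph.
After $s_0$ additions there would be at most $3s_0\ell\le n/D$ vertices and at least $13\lambda s_0$ landings, contrary to Lemma~\ref{lem:landings}.
So the process stops earlier, at a subgraph $\Gamma\supseteq Z$ with at most $2s_0\ell$ edges and at most $n/D$ vertices.
Starting instead from the empty subgraph gives a subgraph $\Gamma'$ with at most $s_0D$ edges.
Every short walk makes fewer than $\beta$ landings relative to $\Gamma$, and fewer than $\beta$ relative to $\Gamma'$.

Call a marked step \textit{useful} for a short walk $P$ if the edge that $P$ traverses at this step lies in $Z\setminus\Gamma'$ and is not traversed by $P$ later.
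By the third item of Lemma~\ref{lem:landings}, at each marked step at most $8s_0D$ short walks are in $Z$ without the step being useful for them.

\smallskip\noindent\textit{Useful steps lie in few runs.}
A \textit{run} of $P$ is a maximal subwalk inside $\Gamma$.
We claim that at most $\beta^2$ runs of $P$ contain a useful step.
Every run that does not start where $P$ starts is entered through a landing relative to $\Gamma$, and there are fewer than $\beta$ of those.
Suppose that one edge enters $k$ runs with useful steps.
Between these $k$ entries, $P$ traces $k-1$ closed walks.
Each contains an edge outside $\Gamma'$ that no later one contains.
Their edge-count vectors are thus circulations whose restrictions to the edges outside $\Gamma'$ are linearly independent.

Now, a real circulation on $\Gamma'\cup P$ that vanishes on the landings relative to $\Gamma'$ vanishes on all edges outside $\Gamma'$.
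Otherwise, take the last-discovered such edge with a nonzero value.
Its head was new, so conservation of flow fails there.
Hence $k-1<\beta$, and the claim follows.

\smallskip\noindent\textit{Few short walks have many useful steps.}
We claim that fewer than $4s_0\ell$ short walks have at least $K$ useful steps.
Suppose otherwise.
Since $K\ge\beta^2\lambda^3$, each of them has a run with at least $\lambda^3$ useful steps.
Choose one such run from each, and let $\mathcal Q$ be the resulting family.

For $P\in\mathcal Q$ and a useful step $t$ of $P$, let the \textit{rank} of $(P,t)$ be the number of walks in $\mathcal Q$ that traverse the same edge at a later step.
All of these differ from $P$.
Ranks are less than $\ell$, and each edge of $\Gamma$ accounts for at most one pair of rank $0$.
So for some power of two $\mu\le\ell$, at least $\lambda^2|\mathcal Q|/2$ pairs have rank in $[\mu,2\mu)$.

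Sample each walk of $\mathcal Q$ independently with probability $p=1/(4\mu)$.
Call $(P,t)$ \textit{caught} if $P$ and exactly one of the walks counted by its rank are sampled.
For a rank $\rho\in[\mu,2\mu)$, this has probability $p\cdot\rho p(1-p)^{\rho-1}\ge p/8$.
The expected sample size is $p|\mathcal Q|\ge s_0$.
Hence some sample, say of $s$ walks, has at least $\lambda^2(s+s_0)/32$ caught pairs.

Let $H\subseteq\Gamma$ be the union of this sample.
Its walks make $\chi\le6\lambda(s+s_0)$ landings relative to the empty subgraph.
Each vertex has at most one incoming edge that is not a landing, so $\sum_z\max\{\deg^-(z)-1,0\}\le\chi$.
At most $s$ vertices have no outgoing edge, so at most $\chi+s$ have two or more.
Cut $H$ at the starts and ends of the walks and at all vertices of in-degree or out-degree at least two.
There are at most $3s+2\chi$ such vertices.
They divide $H$ into at most $3s+3\chi\le21\lambda(s+s_0)$ unbranched \textit{segments}.
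A sampled walk that uses an edge of a segment traverses the whole segment.

Each segment carries at most one caught pair.
Indeed, order the sampled walks that traverse it by the times of their last traversals.
A caught pair on the segment must come from the last traversal by the second-to-last walk.
If that traversal contained two marked steps, it would contain a whole phrase.
The last walk would then spell this phrase again later in $u$, which is impossible.
Thus $\lambda^2/32\le21\lambda$, a contradiction that proves the claim.

\smallskip
Altogether, the layer is in $Z$ at marked steps at most $mgK+4s_0\ell K^3+8s_0D\cdot gK^3$ times.
Dividing by $gK^3$ and using \eqref{eq:sizes} gives at most $m/K^2+48K^7\ell$. \qed
\end{proof}

\subsection{Resampling Tests}

A test asks whether the last edges of a few prescribed walks have prescribed kinds of heads.
If many tests are passed without relying on each other's last edges, those edges can be resampled independently.

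\begin{definition}[Test]
A test $\gamma$ consists of $k_\gamma\ge1$ probes, a bound $b_\gamma$, and a set $A_\gamma(B)\subseteq V^{k_\gamma}$ of accepted tuples for each possible subgraph $B$, such that $B\subseteq B'$ implies $A_\gamma(B)\subseteq A_\gamma(B')$.
A probe is a vertex together with a nonempty program.
The last edges traversed by the probes in $G$ are the probed edges.

The test is passed with support $B\subseteq G$ if
\begin{enumerate}
\item the probed edges are distinct and lie outside $B$, and all other steps of the probes lie in $B$;
\item the tuple of heads of the probed edges belongs to $A_\gamma(B)$; and
\item $|A_\gamma(G)|\le b_\gamma$.
\end{enumerate}
Two passed tests, with given supports, clash if a probed edge of one is a probed edge of the other or lies in its support.
The weight of a family of tests is the maximum, over all possible graphs $G$, of $\sum_\gamma\min\{b_\gamma,|A_\gamma(G)|\}/n^{k_\gamma}$.
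\end{definition}

\begin{lemma}[Resampling]\label{lem:resampling}
Fix a family of tests of weight at most $W>0$, and an integer $s\ge1$.
With probability at least $1-2^{-s}$, $G$ has the following property.
Consider any distribution on passed tests of the family, with supports, such that each test has probability at most $p$ and two independent samples clash with probability at most $1/(16s)$.
Then $1/p\le8W$.
\end{lemma}

\begin{proof}
Call $(\gamma_1,\dots,\gamma_s)$ \textit{compatible} if these tests are passed with supports for which no two clash.
Fix a sequence of $s$ tests.
Consider the graphs in which all its probed edges are distinct and none is used at a non-final step of a probe.
Changing the heads of the probed edges does not change which edges are probed.
So these graphs fall into cells, in each of which those heads are independent and uniform and the remaining subgraph $G^-$ is fixed.

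Compatibility requires the heads to lie in $\prod_iA_{\gamma_i}(G^-)$.
If it holds anywhere in a cell, then $|A_{\gamma_i}(G^-)|\le\min\{b_{\gamma_i},|A_{\gamma_i}(G)|\}$ for every $G$ in that cell.
The probability of compatibility is therefore at most
\[
 \mathbb E\prod_{i=1}^s\min\{b_{\gamma_i},|A_{\gamma_i}(G)|\}\big/n^{k_{\gamma_i}} .
\]
Summing, the expected number of compatible sequences is at most $W^s$.
With probability at least $1-2^{-s}$ there are at most $(2W)^s$ of them.

Now take a distribution as in the statement.
With probability at least $1/2$, a sample is one that clashes with a further sample with probability at most $1/(8s)$.
Hence $s$ successive samples are all of this kind, with no two clashing, with probability at least $(1/2-1/8)^s\ge4^{-s}$.
So there are at least $(4p)^{-s}$ compatible sequences, and $1/(4p)\le2W$. \qed
\end{proof}

\section{Lengths of Feasible Programs}\label{sec:lengths}

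We bound the number of vertices that a program merges by induction on its size.
Two merging walks may also visit the same vertex at different times, which obstructs resampling.
The induction therefore controls this event as well.

\begin{definition}[Classes and Tangles]
The $v$-class of a vertex $y$ is $\{z:z\cdot v=y\cdot v\}$.
The vertex $y$ is tangled for $v$ if there are times $t\ne t'$ in $[0,|v|]$, one of them $0$, such that the $v$-walk $x$ starting at time $t$ at the vertex $y(t')$ satisfies
\[
 x(|v|)=y(|v|),\qquad\text{and}\qquad x(t'-1)\ne y(t'-1)\ \text{ if }t'>0 .
\]
We call $x$ a partner of $y$.
\end{definition}

\begin{definition}[Tame Program]
A program $v$ is $\Lambda$-tame if at most $K^{10}\Lambda^2\|v\|^2$ vertices are tangled for $v$ or lie in a $v$-class of more than $2\Lambda\|v\|$ elements.
\end{definition}

We use four families of tests.
They depend on a program $w$ with $2\le|w|\le L$, on a step $t_j\in I_j$ in each of its windows, and on positive integers $\Lambda',M'\le n$.
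Put
\[
 \ell=\|w\|,\qquad\sigma_j=w(t_j,\tau_{j+1}],\qquad\ell_j=\|\sigma_j\| .
\]
Each step lies in at most two of the $\sigma_j$, so $\sum_j\ell_j\le3\ell$.
In each family, a head $z$ is accepted in $B$ if the stated condition holds and the walks that witness it lie in $B$.

\begin{description}
\item[Return tests.] Choose $j$, a step $t'\ne t_j$ and a vertex $x$.
Let $f$ be the part of $w$ strictly between steps $t_j$ and $t'$.
The probe is $(x,c_{t_j})$, the condition is $z\cdot f=x$, and the bound is $n$.
As $x$ varies, the accepted sets in $G$ partition $V$, so the weight is at most $4K\ell$.

\item[Tangle tests.] Choose $j$ and a vertex $y$.
The probe is $(y,w(0,t_j])$, the condition is that $z$ is tangled for $\sigma_j$, and the bound is $K^{10}\Lambda'^2\ell_j^2$.
The weight is at most $3K^{10}\Lambda'^2\ell^2$.

\item[Link tests.] Choose $j$, a vertex $y$, and times $t,t'$ with $t\in\{0,t_0,\dots,t_q\}$ or $t'=0$.
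A test of the first kind has $t\le\tau_{j+1}$, the probe $(y,w(0,t_j])$, and the condition $z\cdot\sigma_j=y\cdot w(0,t']\,w(t,\tau_{j+1}]$.
A test of the second kind has $t<t_j$, the probe $(y,w(0,t']\,w(t,t_j])$, and the condition $z\cdot\sigma_j=y\cdot w(0,\tau_{j+1}]$.
The bound is $M'$, so the weight is at most $48K^2\ell M'$.

\item[Merge tests.] Choose $i\le q$ and vertices $x_1,\dots,x_\lambda$.
For each $k\ge2$ choose $j(k)\le i$ and $1\le a(k)<k$.
Put $m_j=t_{j+1}-1$ and $b_j=2\Lambda'\ell_j$ for $j<i$, and put $m_i=\tau_{i+1}$ and $b_i=M'/\lambda^2$.
For each $k\ge2$, with $j=j(k)$, there is a probe $(x_k,w(0,t_j])$ with the condition $z\cdot w(t_j,m_j]=x_{a(k)}\cdot w(0,m_j]$.
The bound is $\prod_kb_{j(k)}$.
The weight is at most
\begin{equation}\label{eq:mergeweight}
 4Kn\left(\lambda\left(6\Lambda'\ell+M'/\lambda^2\right)\right)^{\lambda-1}.
\end{equation}
\end{description}

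\begin{definition}[Typical Graph]
$G$ is typical if it satisfies the conclusions of Lemma~\ref{lem:landings}, and the conclusion of Lemma~\ref{lem:resampling} for all these families with $s=\zeta(w)K^2$.
\end{definition}

Each $w$ gives at most $4\ell^{4K}n^2\le n^{3K}$ families, and $\sum_{k\ge1}n^{5k+3K}2^{-kK^2}=o(1)$.
So $G$ is typical with probability $1-o(1)$.
From now on $G$ is a fixed typical graph, and probabilities refer to our own sampling.

\begin{proposition}[Inductive Step]\label{prop:step}
Let $2\le|w|\le L$ and let $\Lambda'$ be a positive integer.
Suppose that every factor of $w$ of length at most $1$ or size at most $3\pi(w)/K$ is $\Lambda'$-tame.
Then $w$ is $\Lambda$-tame for $\Lambda=\lambda^3\Lambda'$.
\end{proposition}

\begin{proof}
Let $\ell=\|w\|$, $M=\Lambda\ell$, $s=\zeta(w)K^2$ and $s_0=sK$.

\smallskip\noindent\textit{1. Members.}
Start a $w$-walk from every vertex at time $0$.
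For $i=0,\dots,q$ in turn, whenever at least $M$ ungrouped walks are at one vertex at time $\tau_{i+1}$, make all of them a \textit{group} of \textit{index} $i$.
Let $X$ be the set of grouped walks.
Let $Y$ be the set of ungrouped walks that are tangled for $w$, and choose a partner for each.
The \textit{members} are the walks of $X$ and $Y$ and the chosen partners, with each partner counted as a separate member.
Members outside $X$ have index $q$.
There are $N=|X|+2|Y|$ members.

Each $w$-class has fewer than $M$ ungrouped vertices.
So at most $2|X|+|Y|\le2N$ vertices are tangled or lie in a class of more than $2M$ elements.
Assume for a contradiction that $w$ is not $\Lambda$-tame.
Then $M\le n$ and
\begin{equation}\label{eq:large}
 2N\ >\ K^{10}\Lambda^2\ell^2\ =\ \lambda^6K^{10}\Lambda'^2\ell^2\ \ge\ K^{10}M\ell .
\end{equation}

At time $\tau_j$, any vertex holds fewer than $M$ members of $X\cup Y$ of index at least $j$.
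It also holds fewer than $M$ partners, because partners that are together belong to walks of $Y$ from one $w$-class.
The same bounds hold for these members at all earlier times.

\smallskip\noindent\textit{2. Special edges.}
Call an edge \textit{heavy} if at least $3\lambda N/s_0$ members traverse it, and \textit{light} otherwise.
A sample of $s_0$ random members misses a given heavy edge with probability at most $e^{-3\lambda}<n^{-2}$.
So the union $Z$ of some $s_0$ members contains all heavy edges.

Let $t_0=1$.
For $j\ge1$, choose $t_j\in I_j$ by applying Lemma~\ref{lem:avoid}, with $R=2M$, to the members of index at least $j$.
By Lemma~\ref{lem:windows}, the programs $w(0,\tau_1]$ and $\sigma_0,\dots,\sigma_q$ are $\Lambda'$-tame.

The \textit{special edges} of a member of index $i$ are those that it traverses at the steps $t_0,\dots,t_i$.
For partners we omit step $t_0$.
By \eqref{eq:large}, the number of members with a heavy special edge is at most
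\[
 s_0\ell+4K\left(N/K^2+2MK^8\ell\right)=o(N).
\]
Discard these members.

Every random test below is built from at most $\lambda$ random members, each of which equals any given member with probability at most $4\lambda^4/N$.
It probes at most $\lambda$ edges, all light, and both its probed edges and its support lie on the chosen members.
Two independent samples thus clash with probability at most
\[
 2\lambda^2\cdot\frac{3\lambda N}{s_0}\cdot\frac{4\lambda^4}{N}\le\frac1{16s},
\]
so Lemma~\ref{lem:resampling} applies each time.

\smallskip\noindent\textit{3. Pruning.}
Suppose that at least $N/\lambda$ remaining members traverse one of their special edges twice.
Pick one of them uniformly.
Take two consecutive traversals of such an edge, one of which is at the step $t_j$ that makes it special.
They give a passed return test, supported on the steps between them.
Each test arises from fewer than $2M$ members.
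Hence $N/(2M\lambda)\le32K\ell$, contrary to \eqref{eq:large}.
So there are $o(N)$ such members, and we discard them.

Call a $\sigma_j$-class \textit{large} if it has more than $2\Lambda'\ell_j$ elements.
There are at most $K^{10}\Lambda'\ell_j/2$ large $\sigma_j$-classes.
Discard $y\in X\cup Y$ if $y(t_j)$ lies in a large $\sigma_j$-class for some $j$ such that $y$ was still ungrouped after the groups of index $j$ were formed.
Each large class accounts for fewer than $M$ such members.
So we discard at most $\frac32MK^{10}\Lambda'\ell=o(N)$.

Next discard the at most $K^{10}\Lambda'^2\ell^2=o(N)$ members of $Y$ that are tangled for $w(0,\tau_1]$.
Discard the members of $Y$ whose partner was discarded, and the rest of each group that has lost more than half of its members.

Finally, consider a remaining group of index $i$.
At time $t_i$ all its members lie in one $\sigma_i$-class, say with $c$ elements.
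Discard the group if it has fewer than $2\lambda^2c$ remaining members.
In that case $c>M/(4\lambda^2)$, so the class is large.
Different groups of one index have different classes.
So this discards at most $2\lambda^2\cdot3K^{10}\Lambda'^2\ell^2=o(N)$ members.

Only $o(N)$ members have been discarded in total.
Since $|Y|\ge N/4$ or $|X|\ge N/2$, one of the following holds with $N'\ge N/(4\lambda)$.
\begin{itemize}
\item[(a)] There are $N'$ remaining members of $Y$. Put $M'=M$. Let $y$ be a uniformly random one of them and $x$ its partner.
\item[(b)] For some power of two $M'>M/4$, the remaining groups with size in $[M',2M')$ have $N'$ members in all. Let $y$ be a uniformly random one of these, and $x$ a uniformly random remaining member of its group.
\end{itemize}
In both cases, the $\sigma_j$-class of $y(t_j)$ has at most $M'$ elements for every $j$ up to the index $i$ of $y$.
In case (b) it has at most $b_j$ elements, in the notation of the merge tests.

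\smallskip\noindent\textit{4. Linked pairs are rare.}
In case (a), call every pair $(y,x)$ \textit{linked}.
In case (b), call it linked if $x\ne y$ and, for some $h\le i$, the walk $y$ traverses at a step $t'\ne t_h$ the edge that $x$ traverses at step $t=t_h$.
Either way, a linked pair comes with times $t\ne t'$ such that $x(t)=y(t')$, where $t\in\{0,t_0,\dots,t_q\}$ or $t'=0$.
We claim that
\begin{equation}\label{eq:linked}
 \Pr[(y,x)\text{ is linked}]\le2\lambda^{-3}.
\end{equation}

Take a linked pair.
Its walks are not together at time $0$.
Let $j\le i$ be the largest index such that they are not together at time $t_j-1$.
They are together at time $\tau_{j+1}$.
In case (b) we have $h\le j$, since otherwise $y$ would traverse one of its special edges twice.
In case (a) with $t=0$ we have $j\ge1$, since otherwise $y$ would be tangled for $w(0,\tau_1]$.

Let $e$ be the edge of $y$ at step $t_j$, and let $e'$ be that of $x$ if $x$ has this step.
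These edges are special for their walks.
Each is therefore light and is traversed only once by its own walk.
In particular, neither is traversed after time $\tau_{j+1}$.
Apply the first of the following cases that holds.
\begin{enumerate}
\item \textit{The walk $x$ traverses $e$ after step $t_j$.}
Then $y(t_j)$ is tangled for $\sigma_j$.
Its partner is the part of $x$ after the last traversal of $e$.
This partner avoids $e$, so the tangle test for $(j,y)$ is passed.

\item \textit{The walk $y$ traverses $e'$ at a step $t''>t_j$.}
Then $x(t_j)=y(t'')$.
Also $x(t''-1)\ne y(t''-1)$, because $x$ traverses $e'$ only once.
So $y(t_j)$ is tangled for $\sigma_j$, with the part of $x$ after time $t_j$ as its partner.
This partner avoids $e$, so the same tangle test is passed.

\item \textit{The walk $x$ has no step $t_j$, or $y$ traverses $e'$ at a step $t''<t_j$.}
In the former situation, $t'=0$ and $t_j\le t\le\tau_{j+1}$.
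In the latter, replace $(t,t')$ by $(t_j,t'')$.
Now $y$ up to time $t'$ and $x$ after time $t$ both avoid $e$.
So a link test of the first kind is passed, with probed edge $e$.

\item \textit{The walk $y$ never traverses $e'$.}
Then $t<t_j$, and a link test of the second kind is passed, with probed edge $e'$.
\end{enumerate}

Suppose that the first two cases have total probability at least $\lambda^{-3}$, and condition on them.
Each tangle test then has probability at most $\lambda^3/N'$.
So $N'\le24\lambda^3K^{10}\Lambda'^2\ell^2$, contrary to \eqref{eq:large}.

Suppose that the last two cases have total probability at least $\lambda^{-3}$, and condition on them.
A link test determines $y$.
In case (b) it also determines $x(t-1)=y(t'-1)$, which leaves fewer than $M$ choices for $x$.
In both (a) and (b), each test thus has probability at most $\lambda^3M/(N'M')$.
So $N'\le384\lambda^3K^2M\ell$, again contrary to \eqref{eq:large}.

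This proves \eqref{eq:linked}, and rules out case (a).

\smallskip\noindent\textit{5. Merging.}
We are in case (b).
Choose $x_1$ uniformly among the $N'$ members.
Choose $x_2,\dots,x_\lambda$ independently and uniformly from the remaining members of its group, and let $i$ be the index of that group.
By \eqref{eq:linked}, with probability at least $1-2/\lambda-\lambda^2/M'\ge1/2$ they are distinct and no two are linked.
Condition on this event.

For $k\ge2$, let $j(k)\le i$ be the largest $j$ such that $x_k$ is together with none of $x_1,\dots,x_{k-1}$ at time $t_j-1$.
Let $x_{a(k)}$ be the first of these walks that is together with $x_k$ at time $m_{j(k)}$.
Then $a(k)=1$ or $j(a(k))>j(k)$.
Let $e_k$ be the edge of $x_k$ at step $t_{j(k)}$.
Cut $x_k$ short at time $m_{j(k)}$, and $x_1$ at time $m_i$.

The shortened walks traverse each $e_k$ exactly once in total.
Traversals at other steps are excluded, because no walk repeats a special edge and no two are linked.
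The shortened walks that have step $t_{j(k)}$ are $x_1$ and those $x_{k'}$ with $j(k')\ge j(k)$, and these are at distinct vertices just before that step.

Take as support all other edges of the shortened walks.
It contains $x_{a(k)}$ up to time $m_{j(k)}$, since $a(k)=1$ or $m_{j(k)}<t_{j(a(k))}$.
The heads accepted for the probe from $x_k$ lie in the $\sigma_{j(k)}$-class of $x_k(t_{j(k)})$, so there are at most $b_{j(k)}$ of them.
Hence the merge test given by these data is passed.

Each merge test has probability at most $2M'^{\,1-\lambda}$.
Since $M'>\lambda^3\Lambda'\ell/4$, the weight \eqref{eq:mergeweight} is at most $4Kn(M'/4)^{\lambda-1}$.
Lemma~\ref{lem:resampling} now gives $4^\lambda\le256Kn$.
This is false, as $4^\lambda\ge n^2$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $2\le d\le n$ and $K=\lceil\exp\sqrt{\ln n\,\ln\ln n}\,\rceil$.
With probability $1-o(1)$, for all $S,T\subseteq V$ and every program $w$ that is feasible for $S,T$,
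\[
 |S|\ \le\ K^4\,(|w|+1)\,|T|\ +\ K^{18}\,(|w|+1)^2 .
\]
\end{theorem}

\begin{proof}
Let $G$ be typical.
If $|w|>L$, the last term exceeds $n$.
So consider programs of length at most $L$.

We show by induction on $h$ that those of size at most $(K/3)^h$ are $\lambda^{3h+1}$-tame.
For $h=0$ they have length at most $1$.
The empty program has singleton classes and no tangled vertices.
For a single colour $c$, classes have at most $\lambda$ elements by Lemma~\ref{lem:landings}.
If $y$ is tangled for $c$, then $y\cdot c$ has a loop of colour $c$, so at most $\lambda^2$ vertices are tangled.
The inductive step is Proposition~\ref{prop:step}.

All sizes are at most $n$, so $h=\lceil\ln n/\ln(K/3)\rceil$ suffices.
Every such $w$ is therefore $\Lambda$-tame for $\Lambda=\lambda^{3h+1}=K^{3+o(1)}$.
Thus all but $K^{18}\|w\|^2$ vertices lie in $w$-classes of at most $K^4\|w\|$ elements.
If $E_w(S)\subseteq T$, then $S$ meets at most $|T|$ classes, and the bound follows. \qed
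\end{proof}

\begin{corollary}[Reset Words]
For $2\le d\le n$, with probability $1-o(1)$ the shortest reset word $w$ of a uniformly random automaton with $n$ states and $d$ letters satisfies
\[
 \sqrt n\cdot e^{-10\sqrt{\ln n\,\ln\ln n}}\ \le\ |w|\ =\ O(\sqrt n\log n).
\]
In particular, $|w|=n^{1/2+o(1)}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} with $S=V$ and $|T|=1$ gives $n\le2K^{18}(|w|+1)^2$.
The upper bound is the theorem of Chapuy and Perarnau \cite{cp}, applied to two of the letters. \qed
\end{proof}

\section{Conclusion}

We have bounded the lengths of feasible programs between all pairs of vertex sets in a random graph.
Shrinking a set by a factor $r$ takes about $r$ steps or more, unless the program is already about as long as the square root of the size of the set.
This determines the exponent of the shortest reset word of a random automaton.

The key fact is that many walks can stay in a small subgraph along a hard-to-compress program only if that subgraph branches far more often than a random graph allows.
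Most walks therefore pass through rarely used edges, and these can be resampled.

Our bounds leave a factor $\exp(O(\sqrt{\log n\log\log n}))$, so the finer prediction of \cite{kks} that the length is of order exactly $\sqrt n$ is not settled here.
It would also be interesting to treat graphs in which a vertex may have several outgoing edges of one colour, or none, so that walks can split or halt.

\end{document}
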